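# Privacy Guarantees for Larger Groups When the Groups Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When counts of disjoint groups are released with relative error, a member of a group of size $n$ can be given a zero-concentrated differential privacy (zCDP) budget of order $n^{-2}$. Fitzsimons proved that this rate is optimal. We determine the corresponding law for overlapping groups, where $n$ is the size of the smallest group containing the person. For any $k$ groups on $N$ record types, and up to factors polylogarithmic in $k$ and $N$, it is
$$v(n)=\min\{1/n,\ s/n^2\}.$$
Here $s$ is the largest number of groups that share a type while each also contains a type that the others lack. A polynomial-time mechanism attains this budget on datasets of every size, and every family has a subfamily on which the curve cannot be improved.

Larger groups can therefore be protected more strongly however many groups a person belongs to, but overlap can halve the exponent. For worst-case families, we determine the coefficient of $1/n$ up to an absolute constant. The same mechanism gives corresponding laws for pure and approximate differential privacy.

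## 1 The problem, the role of overlap, and the main result

Pujol and Desfontaines [PD23] asked whether a relative-error requirement can be turned into stronger privacy for people in larger groups. Fitzsimons [Fit26a] answered this for disjoint groups and left overlap untreated.

Most published statistics overlap, since one person is counted in many geographic, demographic and cross-tabulated totals. Applying the mechanism of [Fit26a] to each group separately gives a budget of order $\Delta/n^2$ to a person who belongs to $\Delta$ groups. For a large workload this bound is vacuous.

The true cost is governed by another parameter. A **star** of size $K$ consists of groups $G_1,\dots,G_K$, a *center* type $u_0$ that lies in all of them, and *leaf* types $u_1,\dots,u_K$ with $u_i\in G_j$ exactly when $i=j$. The **overlap number** $s$ of a family is the size of its largest star. Always $s\le\Delta\le k$.

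Write $x_G$ for the count of group $G$. Fix a relative tolerance $0<r<1$ and a floor $c\ge1$, so that the permitted error is $r\max\{x_G,c\}$. The setting of [Fit26a] has $c=1$. Put
$$\bar n=\max\{n,c\},\qquad \bar x_G=\max\{x_G,c\},\qquad L=r^{-2}\log(2k/r)\log(2N/r).$$

**Theorem 1.1 (Group-size law under overlap).** *Let $\mathcal G$ be a family of $k$ groups on $N$ types, with overlap number $s$.*

*(i) There is a mechanism with $\mathbb E\max_G|\widehat x_G-x_G|/\bar x_G<r$ on every dataset and with count-dependent zCDP budget*
$$v(n)=O\!\left(\frac{L^2}{\bar n^2}+L\min\left\{\frac1{c\bar n},\frac{s}{\bar n^2}\right\}\right).\tag{1.1}$$
*With $L$ replaced by $r^{-3}\log^5(2kN/r)$, this is achieved in time polynomial in $k$, $N$ and $1/r$.*

*(ii) There is a subfamily on which every mechanism with $\mathbb E|\widehat x_G-x_G|\le r\bar x_G$ has*
$$\sum_{n\le M}\sqrt{v(n)}\ge a_r\sqrt{M/c}\quad(c\le M\le cs),\qquad \limsup_{n\to\infty}n^2v(n)\ge\frac{a_r\,s}{\log^2(2s)},$$
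*where $a_r>0$ depends only on $r$. Moreover, if $A\ge1$ and $v(n)\le A/(cn)$ for all $n\le M$, then*
$$v(M)\ge \frac{a_r}{A\,cM}\qquad(c\le M\le a_rcs/A).$$
*If some type lies in every group, the subfamily can be $\mathcal G$ itself.*

*(iii) Suppose $r\le1/40$, $c\ge L$ and $\min\{k,N\}\ge L^4$. For the worst family of at most $k$ groups on at most $N$ types, the smallest value of $\sum_{n\le M}\sqrt{v(n)}$ compatible with the accuracy in (i) is*
$$\Theta\big(\sqrt{LM/c}\big)\qquad\text{for } L\log^2L\le M/c\le\sqrt{\min\{k,N\}}.$$
*Thus the term $L/(cn)$ in (1.1) is sharp up to an absolute constant.*

*Proof.* Part (i) combines Proposition 3.2 and Theorem 3.3. Part (ii) is Theorem 7.4. Part (iii) follows from Theorem 7.5 and from summing the square root of (1.1). ∎

> **Upper-bound intuition.** Estimate the counts from the largest scale downward, and stop using a record once all of its groups have been answered. Working at scale $m$ costs about $1/m$, so the typical privacy loss is about $1/n$. The descent may wrongly continue below $n$, but a loss of size $t$ has probability about $e^{-nt}$. If the loss also never exceeds $b$, it is sub-Gaussian with variance of order $b/n$. We arrange that $b$ is about $\min\{1/c,s/n\}$.

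### 1.1 Contributions and relation to prior work

Table 1 lists what is borrowed and how it is used. We know of no earlier count-dependent zCDP guarantee for overlapping groups beyond composition, and no earlier obstruction to the inverse-square law.

| Ingredient | Source | Role here |
|---|---|---|
| Problem and disjoint case | [PD23] pose the question. [Fit26a] gives the zero-count repair, the $n^{-2}$ law, a two-count test and an information bound. Its logarithmic noise comes from [Fin26]. | We keep the definition. We reuse the test and the information bound along a new path of datasets. |
| Relative error for many queries | PREM [Gha25] gives polylogarithmic additive error with one approximate-DP budget for everyone. | Its sweep-and-update loop underlies our efficient subroutine. |
| Pure query release | [Fit26b] and [Zou26] attain the square-root rate. [Zou26] introduces sparse input smoothing. Both build on [MT07, HR10]. | We need error controlled by the largest count instead of the dataset size. Section 6 proves this directly and adapts Zou's smoothing. |
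| Stopping early | Gradual noise reduction [XBHG11, Lig17], individual accounting [FZ21] and propose-test-release [DL09]. | These suggest the descent. Our truncation and tail analysis make it valid at all Rényi orders. |
| Packing bounds | [HT10, Har11, BS16] | Our hard block is a packing in the style of [Har11]. The masking path transfers its hardness to members of large groups. |

*Table 1. Earlier tools and their use in this paper.*

Count-dependent budgets are a form of per-instance privacy [Wan19]. The overlap number is a variant, with a common point required, of the star number from active learning [HY15].

### 1.2 Scope

The groups are public and fixed. The converse passes to a subfamily in general, because adding groups can weaken the privacy requirement by making a person's smallest group smaller. The converse also constrains the budget curve as a whole: its pointwise form assumes that smaller groups are protected too. Running times assume histogram input and exact real arithmetic and sampling. The sharp coefficient $L$ is attained by a mechanism that we do not know how to run efficiently.

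## 2 The formal problem and why the smallest group sets the budget

Let $U$ be a set of $N$ types and $\mathcal G$ a family of $k$ nonempty subsets of $U$. A dataset is a vector $D\in\mathbb Z_{\ge0}^U$, and $e_u$ denotes one record of type $u$. For a vector $h$, write $h(S)=\sum_{u\in S}h_u$, so that $x_G=D(G)$. Logarithms are natural unless a base is shown.

The edge between neighbors $D$ and $D+e_u$ has **index**
$$n=1+\min_{G\ni u}D(G).$$
Types that lie in no group do not affect our mechanism and are not used in our lower bounds.

**Definition 2.1 (Count-dependent privacy).** Let $v$ be finite and nonincreasing. A mechanism has zCDP budget $v$ if the two output laws $P,Q$ on every edge of index $n$ satisfy
$$\max\{\mathrm D_\alpha(P\|Q),\mathrm D_\alpha(Q\|P)\}\le\alpha v(n)\qquad\text{for all }\alpha>1.$$
For nonincreasing $\varepsilon(\cdot)$, it is $(\varepsilon(\cdot),\delta)$-private if $P(E)\le e^{\varepsilon(n)}Q(E)+\delta$ for all events $E$, in both directions.

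We use two accuracy requirements, each imposed on every dataset:
$$\mathbb E|\widehat x_G-x_G|\le r\bar x_G\quad\text{for all }G,\tag{2.1}$$
$$\mathbb E\max_G|\widehat x_G-x_G|/\bar x_G\le r.\tag{2.2}$$
Our mechanism satisfies the stronger one, (2.2), with strict inequality.

One might hope to give each person the budget of their largest group. Then the budget could not tend to zero.

**Proposition 2.2 (The largest group cannot set the budget).** *Suppose $u\in G\cap G'$ and $u'\in G'\setminus G$. If edges are indexed by their largest group, then (2.1) forces $\inf_n v(n)>0$.*

*Proof.* Take $b$ from Lemma 7.3 with $m=0$. By that lemma, the outputs on $Me_{u'}$ and $Me_{u'}+be_u$ have total variation distance at least $(1-r)/2$. The $b$ edges between these datasets would all have index at least $M$. Lemma 7.1 and Pinsker's inequality give $b^2v(M)\ge(1-r)^2/2$ for every $M$. ∎

The overlap number enters the upper bound through one observation.

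**Lemma 2.3 (Thin subcovers).** *Every $\mathcal A\subseteq\mathcal G$ has a subfamily $\mathcal B$ with the same union in which each type lies in at most $s$ groups.*

*Proof.* Delete redundant groups one at a time. Each remaining group contains a type that lies in no other remaining group. The remaining groups through any one type therefore form a star. ∎

## 3 Feasibility via a guarded descent through scales

The mechanism calls one subroutine, which estimates counts that are all known to be small.

**Definition 3.1 (Pure estimator).** A $(\gamma,\beta,\Lambda)$-estimator for $\mathcal A\subseteq\mathcal G$ maps $h\in\mathbb R_{\ge0}^U$ to a random $y$ in a fixed countable subset of $\mathbb R_{\ge0}^U$, with two properties.

1. For all $h,h',y$, we have $\Pr_h(y)\le e^{\Lambda\|h-h'\|_1}\Pr_{h'}(y)$.
2. Suppose $h$ is supported on $\bigcup\mathcal A$ and $h(G)\le1$ for all $G\in\mathcal A$. Then $\max_{G\in\mathcal A}|y(G)-h(G)|\le\gamma$ with probability at least $1-\beta$.

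**Proposition 3.2.** *Let $0<\gamma,\beta\le1/2$. Every nonempty $\mathcal A\subseteq\mathcal G$ has*

*(a) an estimator with $\Lambda=O(\gamma^{-2}\log(2k/\beta)\log(2N/\gamma))$, and*

*(b) a polynomial-time estimator with $\Lambda=O(\gamma^{-3}\log^5(2kN/(\gamma\beta)))$.*

Section 6 contains the proof. Set
$$\gamma=\frac r{12},\quad \beta_0=\frac r{30},\quad w=\lceil k\log(k/\beta_0)\rceil,\quad T=k(2w+2)+1,\quad\beta=\frac{\beta_0}{2T+1}.$$
Fix $(\gamma,\beta,\Lambda)$-estimators for all subfamilies, enlarging $\Lambda$ if necessary so that $\Lambda\ge\log(1/\beta)\ge2$. Part (a) gives $\Lambda=O(L)$.

For a real number $g$, let $\mathrm{Test}(g)$ pass with probability
$$\pi(g)=\frac1{1+e^{\Lambda(g-2)}}.$$
**If any test fails, the mechanism stops and releases the zero vector.**

**Step 1: choose the levels.** For each group, independently draw $z_G=\log_2(\bar x_G/c)+\mathrm{Lap}(k)$. Let $J$ consist of $c$ and of all numbers $c2^j$, with $j\in\mathbb Z_{\ge0}$, such that $z_G-w\le j\le z_G+w+1$ for some $G$. Then $|J|\le T$.

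**Step 2: descend.** Start with the active family $\mathcal A=\mathcal G$. For each $m\in J$ in decreasing order, while $\mathcal A$ is nonempty, do the following.

(a) Choose $\mathcal B\subseteq\mathcal A$ by Lemma 2.3. Let $d\le s$ be the largest number of its groups through one type. Partition $\bigcup\mathcal A$ into pieces $U_B\subseteq B$, one for each $B\in\mathcal B$. These choices depend only on $\mathcal A$.

(b) Run $\mathrm{Test}(g)$ with $g=\min\{2d,\ \max_{G\in\mathcal A}\bar x_G/m\}$.

(c) Put $\psi(t)=\min\{1,[2-t/d]_+\}$ and $\Pi(f)=f/\max\{1,\|f\|_1\}$. Run the estimator for $\mathcal A$ on
$$h=\sum_{B\in\mathcal B}\psi(x_B/m)\,\Pi\big(D|_{U_B}/m\big),\tag{3.1}$$
and call its output $y$.

(d) For each $G\in\mathcal A$ with $y(G)>1/3$, set $\widehat x_G=m\,y(G)$ and remove $G$ from $\mathcal A$. If $m=c$, do this for every active group.

**Step 3: screen the output.** Run $\mathrm{Test}(g)$ with $g=\max_G\log(\max\{\widehat x_G,c\}/\bar x_G)$. If it passes, release $\widehat x$.

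Steps 1 and 3 remove all dependence on the dataset size. The test in Step 2 makes large privacy losses rare, and the truncation (3.1) caps their size.

**Theorem 3.3 (Accuracy and privacy of the descent).** *The mechanism has the following properties.*

*(i) It satisfies (2.2) strictly.*

*(ii) It has zCDP budget $v(n)=O\big(\Lambda^2/\bar n^2+\Lambda\min\{1/(c\bar n),s/\bar n^2\}\big)$.*

*(iii) Simultaneously for all $0\le\delta<1$, it is $(\varepsilon(\cdot),\delta)$-private with*
$$\varepsilon(n)=O\!\left(\min\left\{\frac\Lambda c,\ \frac{\Lambda s}{\bar n},\ \frac{\Lambda+\log(1/\delta)}{\bar n}\right\}\right).$$

*Apart from at most $T$ calls to the estimator, it runs in polynomial time.*

The running time is clear from the description. The next two sections prove (i)–(iii).

## 4 Utility at every dataset size

Let $m_G$ be the least number $c2^j\ge\bar x_G$. With probability at least $1-\beta_0$, every noise term in Step 1 has absolute value at most $w$. In that case $J$ contains every $m_G$.

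We maintain the invariant that every group active at level $m$ has $\bar x_G\le m$. It holds at the first level. Whenever it holds, the test has $g\le1$ and fails with probability at most $e^{-\Lambda}\le\beta$. Also, (3.1) is then exactly the restriction of $D/m$ to $\bigcup\mathcal A$. Hence, except with probability $\beta$,
$$|m\,y(G)-x_G|\le\gamma m\le m/12\qquad(G\in\mathcal A).$$

A group removed at this level has $\bar x_G\ge m/4$, so its error is at most $4\gamma\bar x_G$. A group that stays active has $x_G\le5m/12$ and $c\le m/2$. Thus $m_G\le m/2$, and the next level is at least $m_G$. This preserves the invariant.

Let $E$ be the event that none of these failures occurs in Steps 1 and 2. Then $\Pr(E^c)\le\beta_0+2T\beta$.

Call $\max_G|\widehat x_G-x_G|/\bar x_G$ the *error* of a release. The zero vector has error at most 1. On $E$, the last test has $g\le\log(4/3)<1$, so the conditional expected error is at most $4\gamma+\beta$.

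On any history that reaches Step 3, the candidate $\widehat x$ is nonnegative and so has error at most $\max\{1,e^g\}$. The conditional expected error is therefore at most
$$1+e^g\pi(g)\le1+e^g\min\{1,e^{-(g-2)}\}\le1+e^2<9.$$
Altogether, the expected error is at most
$$4\gamma+\beta+9(\beta_0+2T\beta)\le r/3+18\beta_0=14r/15.$$
This proves Theorem 3.3(i).

## 5 The privacy loss before postprocessing

Fix an edge $D\leftrightarrow D+e_u$ of index $n$, and put $\nu=\max\{n-1,c\}\ge\bar n/2$. The *transcript* consists of the $z_G$, the test outcomes and the estimator outputs. It determines the release. Let $\ell$ be its log-likelihood ratio between the two datasets.

**Lemma 5.1 (A bounded loss with an exponential tail).** *Under either dataset, and for all $z\ge0$,*
$$|\ell|\le12\Lambda\min\left\{\frac1c,\frac{2s}\nu\right\},\qquad \Pr\left(|\ell|>\frac{20\Lambda+8z}\nu\right)\le2e^{-z}.$$

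*Proof.* Only groups containing $u$ change. For each of them, $\bar x_G\ge\nu$ on both datasets. So $\bar x_G$ changes by at most 1, and $\log\bar x_G$ by at most $1/\nu$.

Both $\log\pi$ and $\log(1-\pi)$ are $\Lambda$-Lipschitz. For $g>0$ we also have
$$0\le\frac{d\log(1-\pi(g))}{d\log g}=\Lambda g\,\pi(g)\le2\Lambda.\tag{5.1}$$
Step 1 contributes at most $1/(\nu\log2)\le\Lambda/\nu$ to $|\ell|$. Step 3 contributes at most $\Lambda/\nu$.

Call a visited level $m$ *relevant* if $u\in\bigcup\mathcal A$ and $\nu<2dm$. This is determined by the earlier transcript.

*Other levels contribute nothing.* This is clear if $u\notin\bigcup\mathcal A$. Otherwise $\nu\ge2dm>c$, so every group containing $u$ has count at least $n-1=\nu\ge2dm$ on both datasets. Then $g=2d$ on both, and every term of (3.1) that involves $u$ vanishes on both.

*A relevant level whose test passes contributes at most $4\Lambda/m$.* The statistic $g$ changes by at most $1/m$. In (3.1), at most $d$ factors $\psi$ change. Each changes by at most $1/(dm)$ and multiplies a vector of norm at most 1. Only one piece contains $u$, and the radial retraction $\Pi$ is 2-Lipschitz. Thus $h$ changes by at most $3/m$ in $\ell_1$.

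*A relevant level whose test fails contributes at most $2\Lambda/\nu$.* This follows from (5.1), because $\log g$ changes by at most $1/\nu$. At most one test fails.

Let $X$ be the largest value of $\nu/m$ over the relevant levels whose tests pass, with $X=0$ if there are none. The levels are distinct dyadic multiples of $c$, so summing gives
$$|\ell|\le\Lambda(4+8X)/\nu.\tag{5.2}$$
We have $X\le\min\{\nu/c,2s\}$, and this minimum is at least 1. The first claim follows.

At a relevant level, $g\ge\nu/m$ on both datasets. Hence a fixed $m$ is visited, relevant and passed with probability at most $e^{-\Lambda(\nu/m-2)}$. For $t\ge2$, a union bound gives
$$\Pr(X>t)\le\sum_{j\ge0}e^{-\Lambda(2^jt-2)}\le2e^{-\Lambda(t-2)}.$$
Take $t=2+z/\Lambda$ and apply (5.2). ∎

Theorem 3.3(iii) follows from the first bound, and from the second with $z=\log(2/\delta)$. For zCDP we need the two bounds together.

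**Lemma 5.2 (From the tail to all Rényi orders).** *Let $P,Q$ be mutually absolutely continuous, and let $\ell=\log(dP/dQ)$. Suppose $|\ell|\le b$ and $P(|\ell|>a+\tau z)\le2e^{-z}$ for all $z\ge0$. Then $\mathrm D_\alpha(P\|Q)\le C\alpha(a^2+b\tau)$ for all $\alpha>1$, with $C$ an absolute constant.*

*Proof.* All expectations are under $P$. Put $W=[|\ell|-a]_+/\tau$. Integrating its tail gives $\mathbb Ee^{W/2}\le3$. Since $\tau W\le b$, we have $\ell^2\le2a^2+2b\tau W$.

Let $\sigma^2=4(a^2+b\tau)$. Then $\ell^2/\sigma^2$ is at most a fixed convex combination of $1/2$ and $W/2$, so $\mathbb Ee^{\ell^2/\sigma^2}\le3$. By the standard sub-Gaussian equivalences [Ver18, Proposition 2.5.2 and Lemma 2.6.8], there is an absolute constant $C_0$ with
$$\mathbb Ee^{t(\ell-\mathbb E\ell)}\le e^{C_0\sigma^2t^2}\qquad(t\in\mathbb R).$$
Taking $t=-1$ and using $\mathbb Ee^{-\ell}=1$ gives $\mathbb E\ell\le C_0\sigma^2$. Taking $t=\alpha-1$ then gives $\mathrm D_\alpha(P\|Q)\le C_0\sigma^2\alpha$. ∎

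Apply this lemma in both directions with $a=20\Lambda/\nu$, $\tau=8/\nu$ and $b=12\Lambda\min\{1/c,2s/\nu\}$. Data processing gives Theorem 3.3(ii).

### 5.1 Interpreting the rate

Fix $r$, take $c=1$, and suppress logarithms of $k$ and $N$.

A hierarchy of any depth has $s=1$, because intersecting groups are nested. A family of intervals has $s\le2$, because among three intervals through one point, one is covered by the other two. In both cases the inverse-square law survives.

A two-way cumulative table has the groups $[i]\times[j]$ inside $[q]^2$. Its overlap number is $q$: the groups with $i+j=q+1$ form a star, and no antichain is larger. The type $(1,1)$ lies in every group, so the converse applies to the full table. Its law is $\min\{1/n,q/n^2\}$, whereas separate releases give $q^2/n^2$.

More generally, let $1\le p\le2$. The least $A$ for which every subfamily admits the budget $A/n^p$ is of order $s^{p-1}$. The upper bound follows from $\min\{1/n,s/n^2\}\le s^{p-1}/n^p$. The lower bound is Theorem 1.1(ii) at $M=s$. So $p=1$ is the largest exponent that all families attain with a polylogarithmic coefficient.

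## 6 Two pure estimators: one sharp, one efficient

### 6.1 Sampling a sequence of updates

*Proof of Proposition 3.2(a).* Put $\eta=\gamma/7$, $\tau=\eta/N$ and $\lambda=\eta^{-2}\log(4k/\beta)$.

A *move* $(G,\sigma)\in\mathcal A\times\{\pm1\}$ multiplies the coordinates in $G$ by $e^{\sigma\eta}$ and then clips them to $[\tau,2]$. For a finite word $\omega$ of moves, let $y^\omega$ be the result of applying it to the all-ones vector. Define
$$h^+_u=h_u+\tau,\qquad F_h(y)=\sum_u(y_u-h_u^+\log y_u).$$
Sample $\omega$ with probability proportional to
$$(4k)^{-|\omega|}\exp\big(-\lambda F_h(y^\omega)\big),$$
and output $y^\omega$. The weights are summable, since there are at most $2k$ moves and $F_h$ is bounded on $[\tau,2]^U$.

Replacing $h$ by $h'$ changes the log-weight of $\omega$ by $\lambda\sum_u(h'_u-h_u)\log y_u^\omega$. As $\omega$ varies, this stays in an interval of length $\lambda\log(2/\tau)\|h-h'\|_1$. The change in the log-normalizer lies in the same interval. So property 1 holds with $\Lambda=\lambda\log(2/\tau)$.

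Now assume the hypothesis of property 2. Then $h^+\in[\tau,2]^U$ and $h^+(G)\le2$ for $G\in\mathcal A$. Each summand of $F_h$ decreases up to $y_u=h_u^+$ and increases afterward, so clipping cannot increase $F_h$.

Call $\omega$ *bad* if $y=y^\omega$ has $|y(G)-h(G)|>\gamma$ for some $G\in\mathcal A$. For that group, $\zeta=|y(G)-h^+(G)|$ exceeds $6\eta$. Let $\sigma$ be the sign of $h^+(G)-y(G)$. Appending the move $(G,\sigma)$ changes $F_h$ by at most
$$(e^{\sigma\eta}-1)y(G)-\sigma\eta h^+(G)\le-\eta\zeta+\eta^2(2+\zeta)\le-\eta^2.$$
The longer word is therefore heavier by a factor of at least $e^{\lambda\eta^2}/(4k)=1/\beta$. Distinct bad words have distinct extensions, so the bad words carry at most a $\beta$ fraction of the total weight. ∎

### 6.2 A polynomial-time alternative

This construction uses the loop of [Gha25] with a pure-DP sweep. The sparse perturbation follows [Zou26]. Zou's analysis needs a uniform bound on the curvature of the log-likelihood, which our sweep lacks, so we prove a different smoothing bound.

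**Lemma 6.1 (A private sweep).** *Fix $V\subseteq U$, $y\in\mathbb R_{\ge0}^V$, $\eta,\kappa>0$ and $0<q\le1/2$, and put $\lambda=2\log(1/q)/\kappa$. A polynomial-time procedure partitions $V$ into $S^+,S^-,W$ and satisfies property 1 with constant $O(\lambda\log(1/q))$. Except with probability $q(2N+2k(k+1))$,*
$$h(S^+)\ge(1+\eta)y(S^+),\qquad h(S^-)\le(1-\eta)y(S^-),\tag{6.1}$$
$$|h(G\cap W)-y(G\cap W)|\le\eta\,y(G\cap W)+\kappa\qquad(G\in\mathcal A).\tag{6.2}$$

*Proof.* For $\sigma=\pm1$, put $f^\sigma=\sigma(h-y)-\eta y-Z^\sigma$ on $V$. All coordinates of $Z^+$ and $Z^-$ are independent. Each is zero with probability $1-q$, and is otherwise exponential with rate $\lambda$.

Start with $W=V$ and make repeated passes through all pairs $(G,\sigma)$. When $G\cap W$ is nonempty, transfer it from $W$ to $S^\sigma$ with probability
$$1-\exp\big(-q\,e^{\lambda f^\sigma(G\cap W)}\big).$$
Stop after a pass with no transfer. Each group causes at most one transfer, so there are at most $2k(k+1)$ visits.

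A piece with $f^\sigma$-mass at most 0 is transferred with probability at most $q$. A piece with mass at least $\kappa$ is left in place with probability at most $e^{-1/q}\le q$. If neither ever happens and $Z^\pm=0$, then (6.1) and (6.2) hold. This proves the accuracy claim.

For privacy, fix a sequence of decisions. Given the noise, its probability is a function of $f^+$ times a function of $f^-$. Regard either factor as a function $g$ of one coordinate $t=f_u^\sigma$. At most one transfer involves $u$, so
$$g(t)=\phi(t)e^{-\xi},\qquad \xi=Ae^{\lambda t},\qquad A\ge0,\qquad0\le(\log\phi)'\le\lambda.$$
In particular, $|g'|\le\lambda(1+\xi)g$.

Averaging over $Z_u^\sigma$ gives $H=(1-q)g+q\tilde g$, where $\tilde g(t)=\mathbb Eg(t-Z)$ and $Z$ is exponential with rate $\lambda$. Differentiation gives $\tilde g'=\lambda(g-\tilde g)$. Since $e^{-\lambda Z}$ is uniform on $(0,1)$,
$$\tilde g\ge\phi\int_0^1xe^{-\xi x}\,dx\ge\tfrac18\phi e^{-\xi/2}=\tfrac18g\,e^{\xi/2}.$$
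We have $g\le2H$ and $\xi\le2\log(1/q)+2qe^{\xi/2}$. Hence $\xi g\le(4\log(1/q)+16)H$, and
$$|H'|\le\lambda(g+\xi g+q\tilde g)\le\lambda\big(19+4\log(1/q)\big)H.$$
The resulting likelihood-ratio bound survives averaging over the other noise coordinates. Multiply the bounds for the two signs, and change $h$ one coordinate at a time. ∎

*Proof of Proposition 3.2(b).* Put
$$\eta=\gamma/6,\qquad P=\lceil\log_2(k/\eta)\rceil,\qquad R=1+\lceil32(1+\log N)/\eta^2\rceil,$$
$$\kappa=\eta/P,\qquad q=\frac\beta{PR\,(2N+2k(k+1)+1)}.$$
Start with $V=U$, and run $P$ phases with $B=k,k/2,k/4,\dots$. Each phase sets $y_u=B/N$ on $V$ and repeats the following round at most $R$ times.

1. Run the sweep, and compare $h(S^+\cup S^-)+\mathrm{Lap}(1/(4\lambda))$ with $3B/8$.
2. If it is smaller, fix $y$ permanently on $W$, replace $V$ by $S^+\cup S^-$, and end the phase.
3. Otherwise multiply $y$ by $e^{\pm\eta/2}$ on $S^\pm$.

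Output zero if a phase runs out of rounds. After the last phase, set $y=0$ on $V$ and output $y$. Composition gives property 1 with $\Lambda=O(PR\lambda\log(1/q))$, which is the stated bound.

Every phase has $B>\eta\ge\kappa$. So each Laplace term exceeds $B/8$ in absolute value with probability at most $q$. With probability at least $1-\beta$, this never happens and every sweep is accurate. Assume this event and the hypothesis of property 2. Initially $h(U)\le k$, and by induction $h(V)\le B$ in every phase.

Within a phase, the nonnegative potential
$$\sum_{u\in V}\big(h_u\log(h_u/y_u)-h_u+y_u\big)$$
starts at no more than $B(1+\log N)$. An update changes it by
$$\sum_{\sigma=\pm1}\Big((e^{\sigma\eta/2}-1)y(S^\sigma)-\frac{\sigma\eta}2h(S^\sigma)\Big)\le-\frac{\eta^2}8h(S^+\cup S^-)\le-\frac{\eta^2B}{32}.$$
The first inequality uses (6.1) and $e^x\le1+x+x^2$ for $|x|\le1$. Hence no phase runs out of rounds.

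At the end $h(V)\le\eta$. Summing (6.2) over the phases shows that $\zeta=|y(G)-h(G)|$ satisfies
$$\zeta\le\eta\,y(G)+P\kappa+\eta\le\eta(1+\zeta)+2\eta.$$
Thus $\zeta\le6\eta=\gamma$. ∎

## 7 Mechanism-independent lower bounds: one star, then many blocks

> **The lower-bound idea.** Add $M$ records of a type that lies in all the groups. Every group is now large, so the other records can be changed cheaply. Change them, and then remove the $M$ added records. The outputs at the two ends must still be distinguishable, so the whole detour cannot be cheap.

We need the known form of zCDP group privacy with unequal budgets (see [BS16, Ste22]). We include its short proof.

**Lemma 7.1 (Square roots of budgets add).** *Suppose $\mathrm D_\alpha(P_{i-1}\|P_i)\le\alpha\rho_i$ for all $\alpha>1$ and $1\le i\le t$. Then $\mathrm D_{\rm KL}(P_0\|P_t)\le(\sum_i\sqrt{\rho_i})^2$.*

*Proof.* Fix $\alpha>1$ and $0<\mu<1$. Apply Hölder's inequality, with exponents $1/\mu$ and $1/(1-\mu)$, to
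$$p_0^\alpha p_2^{1-\alpha}=(p_0^\alpha p_1^{\mu-\alpha})(p_1^{\alpha-\mu}p_2^{1-\alpha}).$$
The hypotheses at orders $\alpha/\mu$ and $(\alpha-\mu)/(1-\mu)$ give
$$\mathrm D_\alpha(P_0\|P_2)\le\alpha\Big(\frac{\rho_1}\chi+\frac{\rho_2}{1-\chi}\Big),\qquad\chi=\frac{\mu(\alpha-1)}{\alpha-\mu}.$$
The value $\chi$ ranges over $(0,1)$, and the infimum of the right side is $\alpha(\sqrt{\rho_1}+\sqrt{\rho_2})^2$. Iterate, and let $\alpha\downarrow1$. ∎

### 7.1 The masking inequality

**Theorem 7.2 (Masking inequality).** *Let $V$ be a set of types such that every group meeting $V$ contains the type $u_0$. Let $Z$ be a random dataset with at most $R$ records, all with types in $V$. Fix integers $0\le m<M$, and let $Y$ be the output on $me_{u_0}+Z$ of a mechanism with zCDP budget $v$. Then*
$$\sqrt{I(Z;Y)}\le2\sum_{n=m+1}^M\sqrt{v(n)}+R\sqrt{v(M)}.\tag{7.1}$$

*Proof.* For each value $z$ of $Z$, change one record at a time along the path
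$$me_{u_0}\ \longrightarrow\ Me_{u_0}\ \longrightarrow\ Me_{u_0}+z\ \longrightarrow\ me_{u_0}+z.\tag{7.2}$$
On the first and last segments, the edge involving the $n$th copy of $u_0$ has index at least $n$. On the middle segment, every affected group contains $u_0$, so every index is at least $M$.

Let $Q$ and $P_z$ be the output laws at the start and the end. By Lemma 7.1, $\sqrt{\mathrm D_{\rm KL}(P_z\|Q)}$ is at most the right side of (7.1). Finally, $I(Z;Y)\le\mathbb E\,\mathrm D_{\rm KL}(P_Z\|Q)$. ∎

### 7.2 A star forces the inverse-linear rate

Put $C_r=\big((1+3r)/(1-r)\big)^2$ and $\theta=(1-r)/4$. The next lemma is the two-count test of [Fit26a], stated with the floor $c$.

**Lemma 7.3 (Two-count test).** *Assume (2.1). Let $m\ge0$ be an integer, $\bar m=\max\{m,c\}$ and $b=\lceil C_r\bar m\rceil$. One threshold on $\widehat x_G$ distinguishes datasets with $x_G=m$ from datasets with $x_G=m+b$, with worst-case error probabilities summing to at most $(1+r)/2$.*

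*Proof.* Let $\rho=\sqrt{(m+b)/\bar m}\ge\sqrt{C_r}$, and use the threshold $\rho\bar m$. Markov's inequality bounds the two error probabilities by $r/(\rho-1)$ and $r\rho/(\rho-1)$. Their sum is at most $(1+r)/2$. ∎

Call a star *closed* if every group of the family that contains a leaf also contains the center. Every star is closed in the subfamily formed by its own groups. If some type lies in all groups, then using it as the center makes any star closed.

**Theorem 7.4 (Lower bounds from a star).** *Suppose the family has a closed star of size $s$, and a mechanism satisfies (2.1). If it has zCDP budget $v$, then all three bounds in Theorem 1.1(ii) hold. If it is $(\varepsilon(\cdot),\delta)$-private, then for all integers $M\ge c$ with $M\delta\le1$,*
$$\sum_{n\le M}\varepsilon(n)\ge a_r\min\Big\{\frac Mc,\ s,\ \log\frac1{M\delta}\Big\}-1.\tag{7.3}$$

*Proof.* Fix $1\le K\le s$ and $m\ge0$, and take $b\le2C_r\bar m$ from Lemma 7.3. Let $Z=b\sum_{j\le K}\xi_je_{u_j}$, where the $\xi_j$ are independent uniform bits. In the dataset $me_{u_0}+Z$, group $G_j$ has count $m+b\xi_j$. The threshold test therefore guesses $\xi_j$ with probability at least $1/2+\theta$.

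Pinsker's inequality gives $I(\xi_j;Y)\ge2\theta^2$. Since the bits are independent, $I(Z;Y)\ge2\theta^2K$. By (7.1), for every $M>m$,
$$\theta\sqrt K\le2\sum_{n=m+1}^M\sqrt{v(n)}+Kb\sqrt{v(M)}.\tag{7.4}$$

*The cumulative bound.* Take $m=0$ and $K=\min\{s,\lceil M/c\rceil\}$, so that $Kb\le4C_rM$. Put $C'=2+4C_r$. Because $v$ is nonincreasing, (7.4) gives
$$\theta\sqrt{\min\{s,M/c\}}\le C'\sum_{n\le M}\sqrt{v(n)}.$$

*The asymptotic bound.* Take $m\ge c$, $K=s$ and $M=m+sb$. The last term of (7.4) is at most $\sum_{n=m+1}^M\sqrt{v(n)}$. Hence
$$\theta\sqrt s\le3\log(1+2C_rs)\,\sup_{n>m}n\sqrt{v(n)}.$$
Now let $m\to\infty$.

*The pointwise bound.* Take $m=0$. The hypothesis on $v$ bounds the first term on the right of (7.4) by $4\sqrt{AM/c}$. Choose
$$K=\lceil64AM/(\theta^2c)\rceil\le128AM/(\theta^2c),$$
which is at most $s$ when $M\le\theta^2cs/(128A)$. The first term is then at most $\theta\sqrt K/2$. Therefore
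$$v(M)\ge\frac{\theta^2}{4b^2K}\ge\frac{\theta^4}{2048\,C_r^2\,A\,cM}.$$

*Pure and approximate privacy.* Use the parameters of the cumulative bound. The path (7.2) has at most $C'M$ edges, and their budgets sum to at most $S=C'\sum_{n\le M}\varepsilon(n)$.

Consider the event that at least $(1+\theta)K/2$ bits are guessed correctly. At the end of the path, the expected fraction of correct guesses is at least $1/2+\theta$, so this event has probability at least $\theta$. At the start, the output is independent of the bits, so Hoeffding's inequality bounds its probability by $e^{-\theta^2K/2}$. Chaining along the path for each value of $Z$ and averaging gives
$$\theta\le e^S\big(e^{-\theta^2K/2}+C'M\delta\big).$$
Since $C'\ge\max\{6,1/\theta\}$, we have $\log(2C'/\theta)\le C'$. Taking logarithms proves (7.3). ∎

### 7.3 Random blocks give the sharp coefficient

A leaf in the preceding argument stores one bit in about $c$ records. We now replace it by a block that stores $\Omega(L)$ bits in at most $c$ records.

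**Theorem 7.5 (Sharp worst-case bound).** *Suppose $r\le1/40$, $c\ge L$ and $\min\{k,N\}\ge L^4$. There is a family of at most $k$ groups on at most $N$ types for which (2.2) forces*
$$\sum_{n\le M}\sqrt{v(n)}=\Omega\big(\sqrt{LM/c}\big)\qquad\big(c\le M\le c\sqrt{\min\{k,N\}}\big).$$

*Proof.* Put
$$p=\lfloor(40r)^{-2}\rfloor,\qquad l=\lfloor(\log k)/10\rfloor,\qquad t=pl,\qquad q=\lfloor N^{1/4}\rfloor.$$
The hypotheses give $L>3\cdot10^4$ and $k,N\ge2/r$. Hence $t\log N=\Omega(L)$ and $t\log N\le L/16000$. In particular, $t\le c$ and $tq\le\sqrt N/2$.

*One block.* Greedy selection gives a code $\mathcal C\subseteq[q]^t$ with minimum Hamming distance at least $t/2$ and size at least $(\sqrt q/2)^t$. Thus $|\mathcal C|\ge16$ and $\log|\mathcal C|=\Omega(L)$. Identify each codeword with its graph, a $t$-element subset of $[t]\times[q]$.

Fix two distinct codewords and a uniformly random set $G\subseteq[t]\times[q]$. The difference between their intersection sizes with $G$ is half a sum of at least $t$ independent uniform signs. Split $t$ of these signs into $l$ batches of size $p$.

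By the Paley–Zygmund inequality and symmetry, a batch has sum at least $\sqrt p/2$ with probability at least $3/32>1/11$. The remaining signs have nonnegative sum with probability at least $1/2$. So the difference is at least $l\sqrt p/4\ge10rt$ with probability at least $11^{-l}/2\ge k^{-1/4}/2$.

Draw $\lfloor\sqrt k\rfloor$ such sets independently. A given pair is separated by none of them with probability at most $\exp(-k^{1/4}/4)\le e^{-L/4}$. There are at most $N^t\le e^{L/16000}$ pairs, so some choice of sets separates every pair. These sets are the groups of the block.

Encode a codeword by placing $\lfloor c/t\rfloor\ge c/(2t)$ records on each of its types. This uses at most $c$ records. Any two encodings differ by at least $5rc$ on some group.

*Many blocks.* Take $\lfloor\sqrt{\min\{k,N\}}\rfloor$ disjoint copies of the block, and add one new type $u_0$ to every group. This gives at most $k$ groups and at most $N/2+1\le N$ types.

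Let $Z$ encode independent uniform codewords in $K=\lfloor M/c\rfloor$ of the blocks. It has at most $M$ records, and every group count is at most $c$. By (2.2) and Markov's inequality, all errors are at most $2rc$ with probability at least $1/2$. On that event the output determines $Z$. Fano's inequality gives
$$I(Z;Y)\ge\tfrac12K\log|\mathcal C|-\log2\ge\tfrac14K\log|\mathcal C|=\Omega(LM/c).$$
Apply (7.1) with $m=0$ and $R=M$. Its right side is at most $3\sum_{n\le M}\sqrt{v(n)}$. ∎

## 8 The remaining logarithmic question

Table 2 compares the three privacy notions for fixed $r$ and $n\ge c$, with logarithms of $k$ and $N$ suppressed. One mechanism attains all three rows.

| Privacy notion | Budget attained | Converse |
|---|---|---|
| Pure | $\varepsilon(n)=\min\{1/c,\ s/n\}$ | (7.3) with $\delta=0$ |
| zCDP | $v(n)=\min\{1/(cn),\ s/n^2\}$ | Theorem 1.1(ii)–(iii) |
| Approximate | $\varepsilon(n)=\min\{1/c,\ s/n,\ \log(2/\delta)/n\}$ | (7.3), for $\delta\le M^{-2}$ |

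*Table 2. Group-size laws under overlap.*

**Overlap separates the three definitions.** When $s$ is bounded, all three give a privacy loss of scale $1/n$. When $s$ is large, approximate privacy keeps that scale and zCDP gives scale $n^{-1/2}$. Pure privacy gives essentially no improvement until $n$ reaches about $cs$.

**Logarithmic factors remain for individual families.** Theorem 1.1(iii) identifies the worst-case coefficient of $1/n$. We do not claim that the term $L^2/n^2$ is sharp. For disjoint groups under (2.1), the mechanism of [Fit26a] avoids these logarithms and remains preferable.

**The sharp mechanism is not known to be efficient.** A polynomial-time estimator matching Proposition 3.2(a) would close this gap with no change to the descent.

## 9 Conclusion

Relative error buys stronger privacy for larger groups in every finite family of groups. Up to logarithmic factors, and uniformly over subfamilies, the overlap number determines how much. The zCDP budget falls as $1/(cn)$ until $n$ reaches $cs$, and as $s/n^2$ afterward. The same parameter governs both directions: without large stars, thin subcovers limit the influence of a record, and with one, many small groups can be made large at once.

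## References

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.

[Fin26] B. Finley et al. Slowly scaling per-record differential privacy. *Journal of Privacy and Confidentiality* 16(1), 2026.

[Fit26a] J. Fitzsimons. Better privacy guarantees for larger groups. arXiv:2607.14406, 2026.

[Fit26b] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[FZ21] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[Gha25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and S. Sachdeva. PREM: Privately answering statistical queries with relative error. COLT, 2025. arXiv:2502.14809.

[Har11] M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis*. PhD thesis, Princeton University, 2011.

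[HR10] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research* 16, 2015.

[Lig17] K. Ligett, S. Neel, A. Roth, B. Waggoner and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. NeurIPS, 2017.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[PD23] D. Pujol and D. Desfontaines. Open problem: Better privacy guarantees for larger groups. DifferentialPrivacy.org, 2023.

[Ste22] T. Steinke. Composition of differential privacy and privacy amplification by subsampling. arXiv:2210.00597, 2022.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

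[Wan19] Y.-X. Wang. Per-instance differential privacy. *Journal of Privacy and Confidentiality* 9(1), 2019.

[XBHG11] X. Xiao, G. Bender, M. Hay and J. Gehrke. iReduct: Differential privacy with reduced relative errors. SIGMOD, 2011.

[Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.
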